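# Any-Subgroup Equivariance that Matches Group Averaging, via Multiscale Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over a group makes it equivariant and preserves its smoothness, but takes one forward pass per group element. The cheap substitutes each lose something: sampled averages are only approximately equivariant, canonicalization is generally discontinuous, and fixed edge features impose the 2-closure of the group. We show that polynomially many passes avoid all three losses for every permutation group $G\le S_n$.

Fix a smoothness order $k\ge1$ and a backbone built from arithmetic, comparisons and exponentials. Using an input-dependent symmetry-breaking feature, we make the backbone exactly $G$-equivariant on $[0,1]^n$. With high probability over a one-time sample, and for all weights at once, the result differs from the full group average in the Sobolev norm $W^{k,\infty}$ by at most $\varepsilon$ times the backbone's order-$k$ seminorm. The case $k=1$ covers ReLU networks.

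The main overhead is $n$ string canonizations. These take quasipolynomial time in general, polynomial time for solvable groups, and expected polynomial time for every group when the entries of the input are independent with bounded density. A polynomial number of passes also suffices for arbitrary compact groups, with one derivative lost and no claim about overhead. The polynomials have high degree, and the results are theoretical.

## 1 Introduction

A general-purpose equivariant model should accept its symmetry group as an input. Goel et al. (2026) pursue this goal with Any-Subgroup Equivariant Networks (ASEN), which pair a permutation-equivariant base model with a feature $\mathbf v$ whose automorphism group is the desired subgroup $G$. Their efficient construction records the orbits of $G$ on nodes and edges. It therefore enforces the 2-closure $G^{(2)}$, which can exceed $G$. For the alternating group, they observe that the model does no better than chance.

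The ideal any-subgroup model is easy to write down. It is the group average of an unconstrained backbone $f_\theta$:

$$\mathcal Rf_\theta(x)=\frac1{|G|}\sum_{g\in G}g^{-1}f_\theta(gx).$$

This model is exactly equivariant, is at least as smooth as the backbone, and has provable benefits for generalization (Elesedy and Zaidi, 2021). However, $|G|$ can be as large as $n!$, and both standard shortcuts are lossy. (I) Averaging over a sample of $G$ gives up exact equivariance. (II) Moving the input to a canonical position introduces jumps. Combining the two makes the jumps small but does not remove them, so the model may still have no finite Lipschitz constant.

In this work, we reproduce group averaging and its derivatives, to any prescribed accuracy, with an exactly equivariant model that uses polynomially many passes. We let the symmetry-breaking feature depend on the input, as Goel et al. suggest for future work. Clustering the entries of $x$ at finer and finer scales gives a sequence of partial averages, which starts at group averaging and ends at canonicalization. The difference between two consecutive partial averages involves the backbone only on a few small neighborhoods. There we replace it by a polynomial, and polynomials can be averaged exactly using the orbit features of ASEN.

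For each fixed smoothness order $k$, our contributions are as follows:

- For every $G\le S_n$, we construct a projection onto equivariant functions that uses $O(n^{k+3})$ evaluations and has polynomial norm on $W^{k,\infty}$ (Theorem 1).
- Applied to a sampled average, it matches full group averaging for all weights simultaneously (Theorem 2). A weaker version holds for all compact groups (Theorem 3).
- We show that the dependence on smoothness, on backbone size and on string isomorphism cannot be removed from black-box schemes of this kind (Proposition 2).
- The same clustering gives a complete invariant with distortion $O(n^2)$ for every permutation group (Theorem 4).

## 2 Related Work

**Canonicalization and Frames.** Canonicalization (Kaba et al., 2023) and frame averaging (Puny et al., 2022; Lin et al., 2024) obtain exact equivariance from few passes. The closest work is that of Dym et al. (2024). They show that these methods generally destroy continuity, and they construct small weighted frames that preserve it for point clouds under rotations or the full symmetric group. Pozdnyakov and Ceriotti (2023) give smooth frames for rotations. Sverdlov et al. (2026) show that generalization bounds for canonized models are at best those of averaged models. We know of no earlier scheme of polynomial size that is exact for arbitrary permutation groups and controls derivatives.

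**Approximate Averaging.** Sampling from the group is standard (Murphy et al., 2019; Kim et al., 2023). For averaging schemes that do not depend on the input, Tahmasebi and Weber (2025) prove an exponential gap between exact and approximate symmetry. Our results show that input dependence restores exactness at a polynomial cost in passes, without sacrificing smoothness.

**Stable Invariants.** Quotients by finite groups admit bi-Lipschitz embeddings. The general distortion bounds known to us are superexponential in the dimension (Eriksson-Bique, 2018) or polynomial in $|G|$ (Mixon and Qaddura, 2025).

**Borrowed Tools.** Patching local polynomials across scales goes back to Whitney (1934), and our telescoping sum resembles multilevel Monte Carlo (Giles, 2008). We also use string canonization (Babai and Luks, 1983; Babai, 2019), ball growing (Awerbuch and Peleg, 1990), and the nearly orthogonal vectors of DeVore (2007).

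## 3 Method

### 3.1 General Method

Let $G$ act orthogonally on inputs $\mathbb R^n$, with $n\ge2$, and on outputs $\mathbb R^m$. Our symmetry-breaking feature is a list $\mathbf v=\{(U_t,V_t,c_t)\}$, where $U_t,V_t$ are matrices and $c_t$ is a vector. The base model is

$$h_\theta(x,\mathbf v)=\sum_t U_t\,f_\theta(V_tx+c_t).$$

It does not depend on $G$. It is equivariant to all of $O(n)\times O(m)$, where $(\pi,\pi')$ sends $(U,V,c)$ to $(\pi'U,V\pi^{-1},c)$. Hence $h_\theta(x,\mathbf v(x))$ is $G$-equivariant whenever $\mathbf v(gx)=g\mathbf v(x)$ for all $g\in G$.

We build the model in two steps. First, draw $g_1,\dots,g_M$ independently and uniformly from $G$, once and for all, and put

$$\mathcal Sf(x)=\frac1M\sum_{i=1}^M g_i^{-1}f(g_ix).$$

Second, apply a linear operator $\mathcal P$ whose outputs are equivariant and which fixes equivariant functions. The model $F_\theta=\mathcal P\mathcal Sf_\theta$ then satisfies

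$$F_\theta-\mathcal Rf_\theta=\mathcal P(\mathcal Sf_\theta-\mathcal Rf_\theta).\tag{1}$$

If $\mathcal P$ amplifies derivatives only polynomially, a polynomially larger sample absorbs the loss.

### 3.2 Permutation Subgroups via Multiscale Symmetry Breaking

Now let $G\le S_n$ be given by generators, and let it permute the input and output coordinates. This includes several channels, edge features and invariant outputs, since $n$ and $m$ count all scalar entries. Fix $k\ge1$ and $0<\sigma\le1/n$. Inputs lie in $[0,1]^n$, and the backbone is evaluated on $[0,k]^n$.

**Partial Averages.** For $\tau\ge0$, sort the entries of $x$ and cut wherever consecutive entries differ by more than $\tau$. Number the resulting clusters $0,1,\dots$ in increasing order. Let $w_\tau(x)$ be the string that records the cluster of each coordinate. As $\tau$ varies, it takes at most $n$ values.

A *canonizer* chooses a representative $\operatorname{can}(w)$ in every $G$-orbit of strings. It returns the coset $C(w)=\{g\in G:gw=\operatorname{can}(w)\}$, described by one element and generators of the stabilizer of $\operatorname{can}(w)$. Define

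$$\mathcal A_\tau f(x)=\operatorname*{avg}_{g\in C(w_\tau(x))}g^{-1}f(gx).$$

Thus $\mathcal A_1=\mathcal R$ on the unit cube. At the other end, $\mathcal A_0$ is canonicalization and needs one evaluation of $f$.

**Local Polynomials.** Let $N_k=\{\alpha\in\mathbb Z_{\ge0}^n:|\alpha|\le k-1\}$, where $|\alpha|=\sum_p\alpha_p$. The Lagrange basis on $N_k$, for polynomials of degree less than $k$, is

$$\ell_\alpha(\xi)=\binom{k-1-\sum_p\xi_p}{k-1-|\alpha|}\prod_p\binom{\xi_p}{\alpha_p}.$$

For a threshold $\tau$ at level $j$, as defined next, set $h=2^{-j}$. Let $z$ be obtained from $x$ by replacing each entry with the mean of its $\tau$-cluster. Define

$$\mathcal I_\tau f(x)=\sum_{\alpha\in N_k}\ell_\alpha\!\left(\frac{x-z}{h}\right)f(z+h\alpha).$$

**Choosing Thresholds Smoothly.** Level $0$ has the single threshold $T_0=\{1\}$, with weight $\psi_1=1$. For $j\ge1$, put

$$a_j=\sigma2^{-j-1},\qquad \delta_j=a_j/n^2,\qquad T_j=\{a_j+i\delta_j:0\le i<n^2\}.$$

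Fix a piecewise polynomial $C^k$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. For $\tau\in T_j$, let

$$b_\tau(x)=\prod_{p\ne q}\chi\!\left(\frac{x_p-x_q-\tau}{\delta_j}\right),\qquad \psi_\tau=\frac{b_\tau}{\sum_{\tau'\in T_j}b_{\tau'}}.$$

Each positive difference $x_p-x_q$ affects at most one threshold of $T_j$, and the other differences affect none. The denominator is therefore at least $n^2-\binom n2\ge n^2/2$.

**The Projection.** We define

$$\mathcal Pf=\mathcal A_0f+\sum_{j\ge0}\ \sum_{\tau\in T_j,\ \tau'\in T_{j+1}}\psi_\tau\psi_{\tau'}\,(\mathcal A_\tau-\mathcal A_{\tau'})\,\mathcal I_\tau f.\tag{2}$$

Call level $j$ *active* at $x$ if $j=0$ or some $|x_p-x_q|$ lies in $[a_j/2,\,2a_j]$. At an inactive level, all thresholds in $T_j\cup T_{j+1}$ give the same string near $x$, so that level contributes zero near $x$. At most $1+3\binom n2\le2n^2$ levels are active at any point.

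> **Algorithm 1.** Evaluate $F_\theta(x)$.
>
> **Require:** generators of $G$, the sample $g_1,\dots,g_M$, and $x$.
>
> 1. **Cluster.** Find the strings $w_\tau(x)$ used by $\mathcal A_0$ and by the active levels.
> 2. **Canonize.** For each distinct string, compute $C(w)=Ag_0$.
> 3. **Compute orbits.** Find the orbits of each stabilizer $A$ on $[m]\times N_k$.
> 4. **Combine.** Evaluate (2) with $f=\mathcal Sf_\theta$, averaging the interpolation data over these orbits.

For $k=2$, Step 3 is the node and edge orbit computation of ASEN, applied to the stabilizers $A$. Appendix A gives the details.

## 4 Theoretical Results

We first state the properties of $\mathcal P$ and deduce the main theorem. We then treat running time, compact groups, lower bounds and universality. Proofs are in Appendix B.

Norms are Euclidean, and derivatives carry the operator norm. On a convex body, $|f|_k$ denotes the Lipschitz constant of $D^{k-1}f$, and is infinite if $f\notin C^{k-1}$. We put $|f|_0=\sup\|f\|$. The $W^{k,\infty}$ norm $\|f\|_k$ is the maximum of $|f|_k$ and of $\sup\|D^if\|$ for $i<k$. In Theorems 1 and 2, the backbone is measured on $[0,k]^n$ and the resulting model on $[0,1]^n$. Constants $C_k$ depend only on $k$ and may change from line to line.

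**Theorem 1.** *For every $G\le S_n$, the linear operator $\mathcal P$ has the following properties.*

*(a) $\mathcal Pf$ is $G$-equivariant for every $f$, and $\mathcal Pf=f$ on $[0,1]^n$ if $f$ is $G$-equivariant.*

*(b) $\|\mathcal Pf-\mathcal Rf\|_k\le C_k(n^9/\sigma)^k\,|f|_k$.*

*(c) Computing $\mathcal Pf(x)$ takes at most $C_kn^{k+3}$ evaluations of $f$ and at most $n$ canonizations.*

**Matching Group Averaging.** A *backbone of size $s$*, where $s\ge n^2+m^2$, is a family $f_\theta$ with at most $s$ real weights, computed by a program with at most $s$ steps. A step is an arithmetic operation, a branch on a comparison, or an exponential. This includes ReLU networks, sigmoid networks and softmax attention.

**Lemma 1.** *Let a compact group $G$ act orthogonally, let $l\ge0$, and let $\eta,\beta\in(0,1)$. Consider a backbone of size $s$ on a $G$-invariant convex body. If $M\ge C_l(s^4+\log(1/\beta))/\eta^2$, then with probability at least $1-\beta$,*

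$$|\mathcal Sf_\theta-\mathcal Rf_\theta|_l\le\eta\,|f_\theta|_l\qquad\text{for all }\theta.$$

**Theorem 2.** *Let $G\le S_n$, let $f_\theta$ be a backbone of size $s$, and let $\varepsilon,\beta\in(0,1)$. Take*

$$M=\left\lceil C_k\,(n^9/\sigma)^{2k}\,\big(s^4+\log(1/\beta)\big)/\varepsilon^2\right\rceil.$$

*Then $F_\theta=\mathcal P\mathcal Sf_\theta$ uses at most $C_kn^{k+3}M$ passes per input. For every sample and every $\theta$, it is exactly $G$-equivariant, and it equals $f_\theta$ if $f_\theta$ is already equivariant. With probability at least $1-\beta$,*

$$\|F_\theta-\mathcal Rf_\theta\|_k\le\varepsilon\,|f_\theta|_k\qquad\text{for all }\theta.$$

*In particular, $|F_\theta|_k\le(1+\varepsilon)|f_\theta|_k$.*

With $\sigma=1/n$ and fixed $k$, the number of passes is polynomial in $s$, $1/\varepsilon$ and $\log(1/\beta)$, whatever the order of $G$. The bound is uniform in $\theta$, so it remains valid after training. For a 1-Lipschitz loss and any data distribution on the cube, the risks of $F_\theta$ and $\mathcal Rf_\theta$ differ by at most $\varepsilon|f_\theta|_k$.

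**Running Time.** We count real arithmetic and $\lfloor\log_2(\cdot)\rfloor$ at unit cost.

**Proposition 1.** *For fixed $k$, everything in Algorithm 1 except canonization takes time polynomial in $s$, $M$ and the number of generators. The canonizations can be done in:*

*(a) time $\exp((\log n)^{O(1)})$, for every group and every input;*

*(b) polynomial time on every input, if $G$ is solvable;*

*(c) expected polynomial time for every group, if the entries of $x$ are independent with densities at most $\rho$, and $\sigma\le1/(2n^2\rho)$.*

*A single canonizer achieves both (a) and (c).*

**Beyond Permutation Subgroups.** If one derivative may be lost, a single scale suffices, and the group can be any compact group. Here $\mathcal R$ is the Haar average.

**Theorem 3.** *Fix $k\ge1$. Let a compact group $G$ act orthogonally on $\mathbb R^n$ and $\mathbb R^m$. Let $f_\theta$ be a backbone of size $s$ on the ball of radius $2$, and let $\varepsilon\in(0,1)$. There is a model $F_\theta$ on the unit ball, linear in $f_\theta$, that is exactly $G$-equivariant and uses $\operatorname{poly}(s/\varepsilon)$ passes per input. It satisfies*

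$$\sup\|D^i(F_\theta-\mathcal Rf_\theta)\|\le\varepsilon\|f_\theta\|_k\qquad\text{for all }i<k\text{ and all }\theta.$$

*The polynomial depends only on $k$.*

The coefficients of this model are integrals over $G$ that do not depend on $\theta$. We do not claim that they can be computed efficiently, or that this model fixes equivariant backbones.

**Lower Bounds.** A *black-box scheme* deterministically computes a value $F(x)$ from $x$ and adaptively chosen evaluations of $f$. Once the sample is drawn, our models are of this kind.

**Proposition 2.** *Take $m=1$. In (a) and (b), let $n$ be even, let $G=\langle(1\,2),(3\,4),\dots\rangle$, and let $x=(0,1,0,1,\dots)$.*

*(a) Suppose a scheme has $|F(x)-\mathcal Rf(x)|\le\Lambda|f|_k$ for all polynomials $f$, with $\Lambda<\infty$. Then it needs at least $\binom{n/2}{\lfloor(k-1)/2\rfloor}$ evaluations.*

*(b) Let $n>1024$ and $1\le b\le2^{n/5}$. There is a backbone of size $O(bn+n^2)$ for which guaranteeing $|F_\theta(x)-\mathcal Rf_\theta(x)|\le|f_\theta|_1$ for all $\theta$ needs more than $b$ evaluations.*

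*(c) Let $G\le S_n$ be arbitrary, and let $\mu_x$ be finitely supported signed measures. Suppose that $x\mapsto\int f\,d\mu_x$ is invariant for all smooth $f$, and equals $f$ when $f$ is invariant. Then $\mu_x=\mu_y$ if and only if $y\in Gx$.*

By (c), computing the nodes and weights of any such projection exactly, in worst-case polynomial time for all groups, would put graph isomorphism in P.

**Universality Results.** The model is never overconstrained.

**Corollary 1.** *Suppose a family of backbones is dense in $C([0,k]^n,\mathbb R^m)$. Then, for every $G\le S_n$ and every sample, the models $\mathcal P\mathcal Sf_\theta$ uniformly approximate every continuous $G$-equivariant function on $[0,1]^n$.*

The canonized strings also separate orbits stably. Write $d_G(x,y)=\min_{g\in G}\|x-gy\|$.

**Theorem 4.** *For every $G\le S_n$ there is a piecewise linear map $\Phi:\mathbb R^n\to\mathbb R^{O(n^4)}$, computable in polynomial time with fewer than $n$ canonizations, such that*

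$$\frac{d_G(x,y)}{3n^2}\le\|\Phi(x)-\Phi(y)\|\le5\,d_G(x,y)\qquad\text{for all }x,y.$$

## 5 Examples

**The Alternating Group.** To canonize a string under $A_n$, sort it. If its symbols are distinct and the sorting permutation is odd, also swap the last two positions. Algorithm 1 therefore runs in polynomial time on every input. By Corollary 1, the model can separate even arrangements from odd ones, which is the task on which the 2-closure fails.

**Point Clouds and Antisymmetric Functions.** When $S_N$ permutes the rows of an $N\times d$ array, canonization sorts the rows. Let odd permutations swap two output coordinates, so that their difference is antisymmetric. Taking $k=3$ gives an exactly antisymmetric model, computable in polynomial time. For a smooth backbone, its values, gradients and Laplacians approximate those of the full $N!$-term antisymmetrization.

## 6 Conclusion and Future Directions

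Exact equivariance to an arbitrary permutation group does not force a choice between exponentially many passes and a loss of smoothness. Low-order orbit features suffice, provided they are applied to the stabilizers that the input reveals at different scales.

Our exponents are far from practical, and reducing them is the first open problem. A second is to compute the coefficients of Theorem 3 efficiently for useful matrix groups. A third is to decide whether the derivative lost in that theorem can be recovered for all compact groups.

## A Additional Details of Algorithm 1

The sum in (2) involves only terms $\mathcal A_{\tau'}\mathcal I_\tau f(x)$ with $\tau'\le\tau$. Write $C=C(w_{\tau'}(x))=Ag_0$. Let $\Pi$ be the matrix that averages over the $\tau$-clusters of $x$, and put $z=\Pi x$ and $\xi=(x-z)/h$.

1. **The nodes are shared.** The group $A$ preserves every $\tau'$-cluster of $g_0x$, and hence every $\tau$-cluster. So $gz=g_0z$ for all $g\in C$. With $y_\alpha=f(g_0z+h\alpha)$, we get
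$$\mathcal A_{\tau'}\mathcal I_\tau f(x)=\sum_\alpha\Big(\operatorname*{avg}_{g\in C}\ell_\alpha(g\xi)\,g^{-1}\Big)y_\alpha.$$
This has the form of Section 3.1, with $V=g_0\Pi$ and $c=h\alpha$.

2. **The average is an orbit average.** Since $\ell_{a\alpha}(a\xi)=\ell_\alpha(\xi)$ for every permutation $a$, the expression equals
$$g_0^{-1}\sum_\alpha\ell_\alpha(g_0\xi)\,\bar y_\alpha,\qquad(\bar y_\alpha)_l=\operatorname*{avg}_{a\in A}\,(y_{a\alpha})_{a(l)}.$$
Thus $\bar y$ is the mean of $y$ over each $A$-orbit on $[m]\times N_k$. These orbits are found by breadth-first search from the generators.

3. **The first term needs one evaluation.** If $C(w_0(x))=Ag_0$, then $A$ fixes $g_0x$. To compute $\mathcal A_0f(x)$, average $f(g_0x)$ over the $A$-orbits on $[m]$ and apply $g_0^{-1}$.

## B Proofs

Each $\ell_\alpha$ is a product of $k-1$ affine factors whose gradients have norm at most $\sqrt n$. Hence, for $i\le k$,

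$$|N_k|\le C_kn^{k-1},\qquad\|D^i\ell_\alpha(\xi)\|\le C_k\big(\sqrt n\,(1+\|\xi\|)\big)^{k-1}.\tag{3}$$

### Proof of Theorem 1

**(a)** For $g\in G$ we have $w_\tau(gx)=gw_\tau(x)$ and $C(gw)=C(w)g^{-1}$. So $\mathcal A_\tau\phi$ is equivariant for every function $\phi$. The weights $\psi_\tau$ are symmetric functions of $x$, and therefore $\mathcal Pf$ is equivariant.

Suppose $f$ is equivariant. Permutations preserve $N_k$ and commute with taking cluster means, so $\mathcal I_\tau f$ is equivariant too. Every $\mathcal A_\tau$ fixes equivariant functions. All differences in (2) then vanish, and $\mathcal Pf=\mathcal A_0f=f$.

**(c)** There are at most $n$ distinct strings and $2n^2$ active levels. By Appendix A, each level and each pair of strings needs $|N_k|$ evaluations. The bound follows from (3).

**(b)** By the Arzelà–Ascoli theorem, closed balls of $\|\cdot\|_k$ are closed under pointwise limits. If $|f|_k<\infty$, then precomposing $f$ with a slight contraction toward the center of the cube and mollifying gives smooth functions that converge to $f$ and have no larger seminorm. At each $x$, both $\mathcal Pf$ and $\mathcal Rf$ are fixed finite linear combinations of values of $f$. We may therefore assume that $f$ is smooth.

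*Step 1: telescoping.* Put $\bar{\mathcal A}_j=\sum_{\tau\in T_j}\psi_\tau\mathcal A_\tau$. Then $\bar{\mathcal A}_0=\mathcal R$. For fixed $x$ and large $j$, every $\tau\in T_j$ has $w_\tau(x)=w_0(x)$, so $\bar{\mathcal A}_jf(x)=\mathcal A_0f(x)$. The weights of each level sum to one, and hence

$$\mathcal Rf=\mathcal A_0f+\sum_{j\ge0}\ \sum_{\tau\in T_j,\ \tau'\in T_{j+1}}\psi_\tau\psi_{\tau'}(\mathcal A_\tau-\mathcal A_{\tau'})f.$$

Subtracting this from (2) gives, pointwise,

$$\mathcal Pf-\mathcal Rf=\sum_{j\ge0}E_j,\qquad E_j=\sum_{\tau\in T_j,\ \tau'\in T_{j+1}}\psi_\tau\psi_{\tau'}(\mathcal A_\tau-\mathcal A_{\tau'})(\mathcal I_\tau f-f).$$

*Step 2: the weights.* For $j\ge1$, the function $b_\tau$ is a product of fewer than $n^2$ factors with values in $[0,1]$. Each has $i$-th derivative at most $C_k\delta_j^{-i}$. So $\|D^ib_\tau\|\le C_k(n^2/\delta_j)^i$ for $i\le k$. The mean $\bar b=n^{-2}\sum_{\tau\in T_j}b_\tau$ obeys the same bounds and lies in $[\frac12,1]$. Since $\psi_\tau=n^{-2}b_\tau/\bar b$,

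$$\sum_{\tau\in T_j}\|D^i\psi_\tau\|\le C_k(2^jn^4/\sigma)^i\qquad(i\le k).\tag{4}$$

This also holds trivially for $j=0$.

*Step 3: the interpolation error.* Let $\tau\in T_j$ and $h=2^{-j}$. Every $\tau$-cluster has diameter at most $h$. This is clear for $j=0$, and for $j\ge1$ it follows from $n\tau\le2na_j\le h$.

Let $y_0$ be a point near which $w_\tau$ is constant. Near $y_0$, the vector of cluster means is $\Pi y$ for a fixed orthogonal projection $\Pi$, and $\xi=(y-\Pi y)/h$ lies in $[-1,1]^n$.

The operator $\mathcal I_\tau$ fixes polynomials of degree less than $k$. So $\mathcal I_\tau f-f=\mathcal I_\tau r-r$, where $r$ is $f$ minus its Taylor polynomial of degree $k-1$ at $y_0$. The point $y_0$ and all nodes $\Pi y_0+h\alpha$ lie within distance $(\sqrt n+k)h$ of $y_0$. At these points, $\|D^ir\|\le C_k(\sqrt n\,h)^{k-i}|f|_k$. Each derivative that falls on $\ell_\alpha(\xi)$ contributes a factor $h^{-1}$. The product rule and (3) give

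$$\|D^i(\mathcal I_\tau f-f)(y_0)\|\le C_kn^{3k}\,2^{-j(k-i)}\,|f|_k\qquad(i\le k).\tag{5}$$

*Step 4: summation.* For $\tau\ne1$, the string $w_\tau$ is locally constant except where some difference $x_p-x_q$ equals $\tau$. Near any such point, $\psi_\tau$ vanishes identically. The string $w_1$ is constant on the whole cube.

Consequently, near every point, each summand of $E_j$ either vanishes or has fixed cosets and fixed clusters. In the latter case, $\mathcal A_\tau$ and $\mathcal A_{\tau'}$ are averages of conjugations by fixed isometries, so they preserve the bound (5). Thus $E_j$ is $C^k$. By (4) and (5), for $i\le k$,

$$\|D^iE_j\|\le C_k\sum_{l=0}^i(2^jn^4/\sigma)^l\,n^{3k}\,2^{-j(k-i+l)}|f|_k\le C_k(n^7/\sigma)^k|f|_k.$$

If $j$ is inactive at $x$, then $E_j$ vanishes near $x$. So at most $2n^2$ levels contribute to any derivative at any point. Every partial sum $\sum_{j\le J}E_j$ therefore has $\|\cdot\|_k$-norm at most $C_k(n^9/\sigma)^k|f|_k$. The same bound holds for the pointwise limit. ∎

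### Proof of Lemma 1

We use two published results.

- Suppose membership in a family of sets with $d$ real parameters is decided by a program with $t$ steps of the permitted kinds. Then the family has VC dimension $O(d^2t^2)$ (Anthony and Bartlett, 1999, Theorem 8.14).
- For a family of VC dimension $D$, a sample of size $O((D+\log(1/\beta))/\eta^2)$ estimates the probabilities of all its sets to within $\eta/2$, with probability at least $1-\beta$ (Talagrand, 1994).

Write $\Delta_u\phi(x)=\phi(x+u)-\phi(x)$. When $|\phi|_l$ is finite, it is the least $L$ such that

$$\|\Delta_{u_1}\cdots\Delta_{u_l}\phi(x)\|\le L\prod_i\|u_i\|$$

whenever all $2^l$ points lie in the domain. For $l=0$ this is the definition. For $l\ge1$, one direction follows by integration, and the other by letting $u_1,\dots,u_{l-1}$ tend to zero.

For a unit vector $v$, define

$$\varphi(g)=\big\langle v,\ \Delta_{u_1}\cdots\Delta_{u_l}(g^{-1}\circ f_\theta\circ g)(x)\big\rangle.$$

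The sets $\{g:\varphi(g)>t\}$ are indexed by the $O(s)$ real parameters $(\theta,x,u_1,\dots,u_l,v,t)$. Given the two matrices of $g$, membership takes $O(s)$ steps. The constants here depend on $l$. So the family has VC dimension at most $C_ls^4$, and with probability at least $1-\beta$ the sample estimates all these sets to within $\eta/2$.

Fix $\theta$ with $|f_\theta|_l<\infty$, and put $K=|f_\theta|_l\prod_i\|u_i\|$. Then $|\varphi|\le K$. Integrating over $t\in[-K,K]$ shows that the sample mean and the true mean of $\varphi$ differ by at most $\eta K$. This difference is

$$\big\langle v,\ \Delta_{u_1}\cdots\Delta_{u_l}(\mathcal Sf_\theta-\mathcal Rf_\theta)(x)\big\rangle.$$

Taking suprema proves the lemma. ∎

### Proof of Theorem 2

The claims about passes and exactness follow from Theorem 1(a) and (c), because $\mathcal S$ fixes equivariant functions.

Let $\Lambda$ be the constant in Theorem 1(b). Apply Lemma 1 on $[0,k]^n$ with $l=k$ and $\eta=\varepsilon/\Lambda$. Put $e=\mathcal Sf_\theta-\mathcal Rf_\theta$. Since $\mathcal R\mathcal S=\mathcal R\mathcal R=\mathcal R$, we have $\mathcal Re=0$. By (1),

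$$\|F_\theta-\mathcal Rf_\theta\|_k=\|\mathcal Pe-\mathcal Re\|_k\le\Lambda|e|_k\le\varepsilon|f_\theta|_k.$$

The last claim follows from $|\mathcal Rf_\theta|_k\le|f_\theta|_k$. ∎

### Proof of Proposition 1

The first claim follows from Appendix A. Canonizing cosets of strings can be computed in quasipolynomial time for all permutation groups (Babai, 2019), and in polynomial time for solvable ones (Babai and Luks, 1983). This gives (a) and (b).

For (c), consider a string in which every symbol occurs at most $\kappa$ times. Start with $H=G$ and process the symbols in increasing order. The positions of the current symbol form a set whose $H$-orbit has at most $n^\kappa$ members. Enumerate this orbit, move the set to its least member, and replace $H$ by the stabilizer of that member, using Schreier generators.

By induction, each least member and each new $H$ depend only on the $G$-orbit of the string. So this is a canonizer, and it takes time $n^{\kappa+O(1)}$. Use it when $\kappa\le(\log n)^c$, and use Babai's algorithm otherwise. The choice depends only on the orbit. For a large enough constant $c$, the time is both quasipolynomial and at most $n^{\kappa+O(1)}$.

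Apart from the constant string, Algorithm 1 canonizes only strings $w_\tau(x)$ with $\tau\le\sigma$. A cluster of size $i$ yields $i$ distinct coordinates whose successive differences lie in $[0,\sigma]$. The probability that such coordinates exist is at most $n^i(\rho\sigma)^{i-1}$. The expected time is therefore at most

$$n^{O(1)}\sum_{i\ge1}(n^2\rho\sigma)^{i-1}=n^{O(1)}.\qquad∎$$

### Proof of Theorem 3

Let $0<\gamma<1/k$, to be chosen below. Let $Z$ be a maximal $\gamma$-separated subset of the unit ball, so that $|Z|\le(3/\gamma)^n$. Put $L=\lceil\log_2|Z|\rceil+1$.

*Step 1: a sparse cover.* We partition $Z$ into cells in phases, measuring distances by $d_G$. At the start of a phase, all unassigned points are available. Pick an available point $z$. Take the least integer $r\ge0$ such that the number of available points within $7\gamma(r+1)$ of $z$ is at most twice the number within $7\gamma r$. Then $r\le L$. The inner set becomes a cell $U$ with center $z_U=z$, and the whole outer set becomes unavailable. Repeat until no point is available.

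Each phase assigns at least half of the unassigned points, so $L$ phases suffice. Cells from the same phase are more than $7\gamma$ apart.

Let $b_U$ be the indicator of $\{x:d_G(x,U)\le2\gamma\}$, convolved with the probability density proportional to $(1-\|y\|^2/\gamma^2)_+^k$. This function is $G$-invariant. It equals $1$ within distance $\gamma$ of $U$ and vanishes beyond distance $3\gamma$. For $i<k$, the Beta integral gives

$$\int(1-\|y\|^2)_+^{k-i}\,dy\le C_kn^i\int(1-\|y\|^2)_+^{k}\,dy,$$

and hence $\|D^ib_U\|\le C_k(n/\gamma)^i$.

Each point of the unit ball lies in at most $L$ supports and has $\sum_Ub_U\ge1$. So $\psi_U=b_U/\sum_{U'}b_{U'}$ is an invariant partition of unity with $\|D^i\psi_U\|\le C_k(nL/\gamma)^i$.

*Step 2: the model.* Fix a sample satisfying Lemma 1 with $l=0$ and $\eta=\gamma^k$. Let $p_U$ be the polynomial of degree less than $k$ that interpolates $\mathcal Sf_\theta$ on $z_U+\gamma N_k$. With $t=\|gx-z_U\|/\gamma$, define

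$$\omega_U(x,g)=\frac{e^{-t^2/2}}{\int_Ge^{-t^2/2}\,dg},\qquad F_\theta(x)=\sum_U\psi_U(x)\int_G\omega_U(x,g)\,g^{-1}p_U(gx)\,dg.$$

This model is equivariant by the invariance of Haar measure. It uses at most $L|N_k|M$ passes per input.

*Step 3: concentration.* Let $x$ lie in the support of $\psi_U$. Then some $g$ has $t\le7L+3$. The orbit of $x$ is covered by $|Z|$ balls of radius $\gamma$. By homogeneity, every ball of radius $2\gamma$ centered on the orbit therefore has Haar mass at least $1/|Z|$.

So the denominator of $\omega_U$ is at least $e^{-(7L+5)^2/2}/|Z|=e^{-O(L^2)}$. It follows that $\int_G\omega_U(1+t)^r\,dg\le C_rL^r$ for every $r\ge0$. Differentiating the Gaussian and its integral in $x$ then gives

$$\|D^i\omega_U\|\le C_k\big((L+t)/\gamma\big)^i\,\omega_U.$$

*Step 4: the error.* Put $\bar f=\mathcal Rf_\theta$, and let $T$ be its Taylor polynomial of degree $k-1$ at $z_U$. The polynomial $p_U-T$ interpolates $\mathcal Sf_\theta-T$, whose values at the nodes have norm at most $C_k\gamma^k\|f_\theta\|_k$. By (3) and Taylor's theorem,

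$$\|D^i(p_U-\bar f)(gx)\|\le C_kn^{2k}(1+t)^k\gamma^{k-i}\|f_\theta\|_k\qquad(i<k).$$

Since $\bar f$ is equivariant,

$$(F_\theta-\bar f)(x)=\sum_U\psi_U(x)\int_G\omega_U(x,g)\,g^{-1}(p_U-\bar f)(gx)\,dg.$$

The product rule bounds each derivative of order $i<k$ by $C_k(nL)^{3k}\gamma\|f_\theta\|_k$. Here $L=O(n\log(3/\gamma))$. Taking $\gamma=c_k(\varepsilon/n^{6k})^2$ with $c_k$ small makes the bound at most $\varepsilon\|f_\theta\|_k$. The number of passes is then polynomial in $s/\varepsilon$. ∎

### Proof of Proposition 2

In (a) and (b), run the scheme on $f=0$, where it must output $0$. It also outputs $0$ on every function that vanishes at the queried points.

**(a)** Let $t=\lfloor(k-1)/2\rfloor$, and suppose there are fewer than $\binom{n/2}t$ queries. Then some nonzero multilinear form $p$ of degree $t$ in $x_2,x_4,\dots,x_n$ vanishes at all of them. On the orbit of $x$, these coordinates range over $\{0,1\}^{n/2}$. So $f=p^2$ has $\mathcal Rf(x)>0$, while $|f|_k=0$. This is a contradiction.

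**(b)** Use the backbone $f(y)=c\,n^{-1/2}\min_{i\le b}\|y-u_i\|_1$, with weights $c,u_1,\dots,u_b$. It contains $f=0$. Suppose there are at most $b$ queries. Take $c=1$ and include all queried points among the $u_i$. Then $|f|_1\le1$.

Two orbit points within $\ell_1$-distance $n/16$ of the same $u_i$ differ in at most one eighth of the $n/2$ pairs. By the entropy bound for binomial sums, each $u_i$ is this close to at most $2^{0.28n}$ orbit points. Since $b\,2^{0.28n}\le\frac12\,2^{n/2}$, we get $\mathcal Rf(x)\ge\sqrt n/32>1$. This is a contradiction.

**(c)** Smooth functions determine finitely supported measures, so invariance gives $\mu_{gx}=\mu_x$. Conversely, $\mu_x=\mu_y$ implies $f(x)=f(y)$ for every smooth invariant $f$. Such functions separate orbits. ∎

### Proof of Corollary 1

Extend the target $f^*$ to $[0,k]^n$ by clipping each coordinate to $[0,1]$. The extension is continuous and equivariant, so $\mathcal P\mathcal Sf_\theta-f^*=\mathcal P\mathcal S(f_\theta-f^*)$. By (2), (3) and the bound on active levels, $\mathcal P\mathcal S$ is bounded in the supremum norm. ∎

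### Proof of Theorem 4

Take orthonormal vectors $e_w$ indexed by the nonzero strings in $\{0,\dots,n-1\}^n$, and put $e_0=0$. Define the invariant map

$$\Psi(x)=\int_0^\infty e_{\operatorname{can}(w_\tau(x))}\,d\tau.$$

It has fewer than $n$ nonzero coordinates.

*Upper bound.* Cover $\mathbb R^n$ by finitely many closed convex cones, on each of which one permutation sorts the entries and one permutation sorts their consecutive gaps. Write the sorted gaps as $\mu_1\ge\dots\ge\mu_{n-1}$, and put $\mu_n=0$. On such a cone,

$$\Psi(x)=\sum_{i<n}(\mu_i-\mu_{i+1})\,e_{\operatorname{can}(w^i)},$$

where $w^i$ is the fixed string that cuts at the $i$ largest gaps. These strings have different numbers of symbols, so their vectors are orthonormal. Taking consecutive differences has operator norm at most $2$. Hence $\Psi$ is linear and $4$-Lipschitz on each cone. Splitting segments at cone boundaries shows that it is $4$-Lipschitz everywhere.

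*Lower bound.* Let $\eta>\|\Psi(x)-\Psi(y)\|_1$. For some $\tau\le\eta$, the string $\operatorname{can}(w_\tau(x))$ is either zero or in the support of $\Psi(y)$. Otherwise $\Psi(x)$ would have mass at least $\eta$ outside that support. In both cases, $w_\tau(x)=w_{\tau'}(gy)$ for some $g\in G$ and some $\tau'$.

We can therefore permute the entries of $x$ within its $\tau$-clusters so that they are ordered like those of $gy$. This moves $x$ by at most $n^{3/2}\tau$. The new vector is at distance $\|\operatorname{sort}x-\operatorname{sort}y\|$ from $gy$. Since $\Psi(x)-\Psi(y)$ has at most $2n$ nonzero coordinates,

$$d_G(x,y)\le\|\operatorname{sort}x-\operatorname{sort}y\|+\sqrt2\,n^2\,\|\Psi(x)-\Psi(y)\|.$$

*Reducing the dimension.* Choose a prime $q\in[4n^2,8n^2]$. Read each string $w$ as the coefficients of a polynomial of degree less than $n$ over $\mathbb F_q$. Let the linear map $E$ send $e_w$ to $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$.

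These are unit vectors with pairwise inner products at most $n/q\le1/(4n)$. By Gershgorin's theorem, $\frac12\|u\|^2\le\|Eu\|^2\le\frac32\|u\|^2$ whenever $u$ has at most $2n$ nonzero coordinates.

Put $\Phi=(\operatorname{sort},E\Psi)$. It is invariant, and its Lipschitz constant is at most $\sqrt{1+24}=5$. This gives the upper bound. Finally,

$$d_G(x,y)\le\sqrt{1+4n^4}\,\|\Phi(x)-\Phi(y)\|\le3n^2\|\Phi(x)-\Phi(y)\|.\qquad∎$$
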